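# Variable selection in model-based clustering when the clusters form a continuum

Claude

*Autonomous unpublished manuscript*

**Abstract:** The SRUW variable selection model is justified for finite Gaussian mixtures, yet it was tested on the waveform data, whose signal fills the sides of a triangle. We determine what its BIC-type criterion selects on such data. The observations are a bounded signal with infinite support plus independent Gaussian noise, in fixed dimension $Q$. The criterion is maximized exactly, over mixtures with free proportions and a common variance matrix, with a cap on the number of components between $(\ln n)^Q$ and $n^{o(1)}$. We prove that the relevant variables are consistently selected although the number of clusters diverges. If the signal has a density bounded below on a semialgebraic curve of degree $\delta$, that number is equivalent to $(\delta/2)\ln n/\ln\ln n$. If the curve consists of segments on distinct lines, not all parallel, the segments receive equal shares of the cluster centres, spread according to the arcsine law. For the waveform data, the constant is $3/2$ and no variable is redundant in the limit.

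**Key-words:** Variable selection, Gaussian mixtures, BIC, Waveform data, Algebraic curves

## 1 Introduction

Variable selection for Gaussian mixture clustering can be treated as a choice among density models (Raftery and Dean, 2006; Maugis et al., 2009a). In the SRUW model of Maugis et al. (2009b), a variable is relevant, redundant or independent, and one criterion chooses these roles together with the number of clusters. Their consistency theorem assumes that the true density is a mixture of known finite order. So does its extension to missing data by Ho et al. (2025).

The last experiment of Maugis et al. (2009b) lies outside this theory. In the waveform data of Breiman et al. (1984), an observation is a random convex combination of two of three waves, plus Gaussian noise. With $n=5000$, forty variables and three to six components allowed, they select a mixture with free proportions and a common variance matrix, with
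$$\hat K=6,\qquad \text{relevant variables }\{4,\dots,18\},\qquad \text{redundant variables }\{2,3,19,20,38\}.$$
No finite mixture is correct here. What do the six clusters and these variable roles estimate?

We show that the relevant set has an exact limit for every bounded signal with infinite support. The number of clusters has none. For a signal spread along an algebraic curve, its growth measures the *degree* of the curve. To first order it does not depend on the length of the curve, the noise level or the number of variables.

BIC is known to recover a finite order under suitable conditions (Keribin, 2000; Gassiat and van Handel, 2013). When no finite order is correct, Leroux (1992) and Cai et al. (2021) prove divergence of penalized likelihood and Bayesian estimates respectively, without a rate. The closest quantitative work is that of Ma et al. (2024). For univariate mixtures with known variance and bounded mixing support, they show that accuracy $\varepsilon$ requires $\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$ components in the worst case, up to constant factors. We obtain the exact constant for curves in any dimension, with a free variance matrix in the approximating mixture. We also compare likelihoods finely enough to decide the role of a single variable while the order grows.

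Section 2 describes the model and Section 3 the criterion. The results are stated in Section 4, applied to the waveform data in Section 5 and discussed in Section 6. The longer proofs are in the appendices.

## 2 The variable selection model

Let $y_1,\dots,y_n$ be independent observations in $\mathbb R^Q$, with $Q$ fixed. An SRUW model partitions the variables into a nonempty relevant set $S$, a redundant set $U$ and an independent set $W$. It also specifies regressors $R\subseteq S$, with $R=\emptyset$ exactly when $U=\emptyset$. Its densities are
$$f(y)=\Big\{\sum_{k=1}^Kp_k\,\Phi(y^S\mid\mu_k,\Sigma)\Big\}\,\Phi(y^U\mid a+\beta y^R,\Omega)\,\Phi(y^W\mid\gamma,\tau),\tag{1}$$
where $\Phi$ is the Gaussian density.

We consider the three mixture forms $m$ with free proportions and a common spherical, diagonal or general matrix $\Sigma$. They are denoted $[p_kLI]$, $[p_kLB]$ and $[p_kLC]$. The form $r$ of $\Omega$ is spherical, diagonal or general. The form $l$ of $\tau$ is spherical or diagonal.

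Let $\mathcal F_K$ be the set of Gaussian mixtures on $\mathbb R^Q$ with at most $K$ components and a common variance matrix. Every density (1) belongs to $\mathcal F_K$. Its *centres* are its component means in $\mathbb R^Q$.

The true density $h$ satisfies the following assumption.

**(H1)** $h$ is the density of $G*\mathcal N(0,\Sigma_0)$, where $\Sigma_0$ is positive definite and the signal distribution $G$ has a compact infinite support $\Gamma$.

We write $H^2(f,h)=\int(\sqrt f-\sqrt h)^2$ and $e_K=\inf_{f\in\mathcal F_K}H^2(f,h)$. Positive constants $c,C$ may change from line to line. They depend only on $h$ and on quantities fixed beforehand.

## 3 Model selection criterion

The criterion of Maugis et al. (2009b) is
$$\mathrm{crit}=2\max_f\sum_{i=1}^n\ln f(y_i)-\Xi\ln n,$$
where the maximum is over the model and $\Xi$ is its number of free parameters. Here
$$\Xi=K(|S|+1)+\xi,\qquad 0\le\xi\le C.\tag{2}$$

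We maximize it over all roles, all the forms above and all $K\le K_n$, where
$$K_n\ge(\ln n)^Q,\qquad \ln K_n=o(\ln n).\tag{3}$$
No compactness constraint is placed on the parameters. Hats denote any maximizer, and $\hat f$ is its fitted density.

## 4 Theoretical properties

### 4.1 Identifiability

Since $h$ belongs to no model, the target must first be defined. Set
$$S_0=\{j:\ x\mapsto(\Sigma_0^{-1}x)_j\text{ is not constant on }\Gamma\}.$$

**Theorem 1.** *Assume (H1).*

1. *Under $G'*\mathcal N(0,\Sigma_0)$, the law of $y^{S_0^c}$ given $y^{S_0}$ is a Gaussian linear regression, which is the same for every probability $G'$ on $\Gamma$.*
2. *There is $c>0$ such that $H(f,h)\ge c$ for every density (1) with $S\not\supseteq S_0$, whatever $K$.*
3. *$e_K>0$ for every $K$.*

*Proof.* The density of $G'*\mathcal N(0,\Sigma_0)$ is $\Phi(y\mid0,\Sigma_0)\psi(y)$, where
$$\psi(y)=\int\exp\big(y'\Sigma_0^{-1}x-\tfrac12x'\Sigma_0^{-1}x\big)\,dG'(x).$$
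A coordinate $j\notin S_0$ enters $\psi$ only through a factor $e^{c_jy_j}$, with $c_j$ independent of $G'$. This gives the first assertion.

Suppose that densities (1) with $j\notin S$ converge to $h$ in $L^1$. Under each of them, the standardized residual of $y^j$ on the other variables is an affine function of $y$, is $\mathcal N(0,1)$, and is independent of those variables. These affine functions are tight under $h$. Their coefficients are therefore bounded, since $h$ charges no hyperplane. A subsequential limit has the same properties under $h$, so $\partial_j^2\ln h$ is constant.

For $G'=G$, the functions $\partial_j\ln\psi$ and $\partial_j^2\ln\psi$ are the posterior mean and variance of $(\Sigma_0^{-1}x)_j$. The first is bounded and the second is constant, so the second vanishes. Hence $j\notin S_0$, which gives the second assertion.

If $e_K=0$, tightness gives $G*\mathcal N(0,\Sigma_0)=G'*\mathcal N(0,\Sigma)$ for some finitely supported $G'$ and some $\Sigma\succeq0$. The log-Laplace transforms of $G$ and $G'$ grow at most linearly. Thus $\Sigma=\Sigma_0$ and $G=G'$, contradicting (H1). ∎

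### 4.2 Consistency of the variable selection

**Theorem 2.** *Under (H1) and (3), $\hat K\to\infty$ in probability and*
$$P(\hat S=S_0)\to1.$$
*Moreover, with probability tending to one, $(\hat r,\hat l,\hat R,\hat U,\hat W)$ correctly models the law of $y^{S_0^c}$ given $y^{S_0}$, and has the fewest parameters among the specifications that do so.*

### 4.3 Number and location of the clusters

We now specialize to curves.

**(H2)** $\Gamma$ is semialgebraic, has dimension one and has no isolated point. The measure $G$ dominates a positive multiple of arc length on $\Gamma$.

The *degree* $\delta$ is that of the smallest complex algebraic curve containing $\Gamma$. It is $1$ for a segment, $2$ for a circular arc and $3$ for the boundary of a triangle.

**(H3)** $\Gamma$ is a union of $\delta$ segments on distinct lines, not all parallel.

The arcsine law on a segment $[v,w]$ is the law of $(v+w)/2+(w-v)\cos\theta/2$, with $\theta$ uniform on $[0,\pi]$. Under (H3), let $\sigma$ be the average of the $\delta$ arcsine laws.

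**Theorem 3.** *Under (H1), (H2) and (3),*
$$\hat K\,\frac{\ln\ln n}{\ln n}\ \xrightarrow{P}\ \frac\delta2.$$
*If (H3) also holds, the uniform distribution on the $\hat K$ centres of $\hat f$ converges weakly to $\sigma$, in probability.*

The constant comes from the following approximation result.

**Theorem 4.** *Under (H1) and (H2), $\ln(1/e_K)\sim(2/\delta)K\ln K$ as $K\to\infty$.*

Theorems 2 to 4 are proved in Appendix A.

## 5 Waveform dataset

The three waves are $w_b(j)=(6-|j-b|)_+$, for $b=7,11,15$ and $j=1,\dots,40$. The signal is uniform on a randomly chosen side of their triangle, and $\Sigma_0=I$. Thus (H1) to (H3) hold with $\delta=3$ and $S_0=\{2,\dots,20\}$.

The other 21 variables are standard Gaussian, independent of each other and of $y^{S_0}$. Placing them in $W$ with a spherical variance uses 22 parameters, and every other specification uses more. Hence, with probability tending to one,
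$$\hat S=\{2,\dots,20\},\qquad \hat R=\hat U=\emptyset,\qquad \hat W=\{1,21,\dots,40\}.$$
Moreover $\hat K\sim\frac32\ln n/\ln\ln n$ in probability. Each side receives a third of the centres, although the sides have unequal lengths.

The redundant set found at $n=5000$ therefore does not persist for the criterion studied here. Variables 2, 3, 19 and 20 are relevant, and variable 38 is independent.

The formula for $\hat K$ gives 5.96 at $n=5000$. Its agreement with the reported value should not be taken as evidence: the result is only first order, and that experiment capped $K$ at six.

## 6 Discussion

The criterion's two outputs behave differently on a continuum. The clusters act as the nodes of a quadrature rule, and their number reflects the algebraic complexity of the signal. The relevant variables keep their meaning. A superfluous relevant variable costs about $\hat K\ln n$ in penalty and can gain only $o(\hat K\ln n)$ in likelihood.

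The results concern the global maximizer of the criterion, rather than the output of EM or a stepwise search. They do not cover equal-proportion forms or component-specific variances, which also competed in the original experiment. The exact growth of $\hat K$ for surfaces and for transcendental curves is left open.

## A Proof of the selection theorems

Let $f_S$ denote a marginal density, and set
$$\Lambda(f)=\sum_i\ln\frac{f(y_i)}{h(y_i)},\qquad \Lambda_S(f)=\sum_i\ln\frac{f_S(y_i^S)}{h_S(y_i^S)},\qquad\Lambda_\emptyset=0.$$
Put $L=K_n^3$. Let $\mathcal F_K(L)$ consist of the mixtures in $\mathcal F_K$ whose centres have norm at most $L$ and whose variance eigenvalues lie in $[1/L,L]$.

We use four auxiliary results, all under (H1). The three propositions are proved in Appendices B and C.

**Lemma 1.** *With probability tending to one, the maximum likelihood density exists in every model with $K\le K_n$ and belongs to $\mathcal F_K(L)$.*

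**Proposition 1.** *There is $C_1$, and for every $C_2$ there is $C$, such that the following holds with probability tending to one. For all $K\le L$ and $f\in\mathcal F_K(L)$,*
$$\Lambda(f)\le L^{C_1}-nH^2(f,h).\tag{4}$$
*If also $nH^2(f,h)\le L^{C_2}$, then for every $S\subseteq\{1,\dots,Q\}$,*
$$\Lambda(f)-\Lambda_S(f)\le CK\ln L.\tag{5}$$

**Proposition 2.** *For every integer $D\ge1$, there is a mixture $f_D$ with variance $\Sigma_0$ and at most $(D+1)^Q$ centres, all on $\Gamma$, such that $H^2(f_D,h)\le C^D/D!$. Under (H2), $\delta D/2+C$ centres suffice.*

**Proposition 3.** *Assume (H2), and fix $\vartheta,\eta>0$ and an open set $O$. For $D$ large enough, every $f\in\mathcal F_K$ with $H(f,h)\le D^{-(1+\vartheta)D}$ satisfies $K\ge(\delta-\eta)D$. If also (H3) holds and $K\le2\delta D$, then at least $(\delta\sigma(O)-\eta)D$ centres of $f$ lie in $O$.*

*Proof of Theorem 4.* Proposition 2, with $D=\lfloor2(K-C)/\delta\rfloor$, gives $\ln(1/e_K)\ge(2/\delta+o(1))K\ln K$. Proposition 3, with $D=\lfloor K/(\delta-\eta)\rfloor+1$, gives $e_K\ge D^{-2(1+\vartheta)D}$ for large $K$. Let $\eta$ and $\vartheta$ tend to zero. ∎

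*Proof of Theorem 2.* The inequalities below hold with probability tending to one.

Let $\mathcal M_K$ be the model with $K$ components, form $[p_kLC]$, $S=S_0$, and a general regression of all other variables on $S_0$. By Theorem 1, it contains $f_D$ whenever $f_D$ has at most $K$ centres.

Take $D=\lceil2\ln n/\ln\ln n\rceil$. Then $(D+1)^Q\le K_n$, and
$$E\big(e^{\Lambda(f_D)/2}-1\big)^2\le nH^2(f_D,h)\to0.$$
So $\Lambda(f_D)\to0$ in probability. Comparing criteria gives $\Lambda(\hat f)\ge-CK_n\ln n\ge-L$. By Lemma 1 and (4),
$$nH^2(\hat f,h)\le L^{C_1}+L=n^{o(1)}.\tag{6}$$
Theorem 1 now shows that $\hat S\supseteq S_0$ and that $\hat K\to\infty$ in probability.

The model $\mathcal M_{\hat K}$ contains the product of $\hat f_{S_0}$ and the true conditional density. The log-likelihood ratio of this product is $\Lambda_{S_0}(\hat f)$. By (2) and (5),
$$\big\{\hat K(|\hat S|-|S_0|)-C\big\}\ln n\le2\big\{\Lambda(\hat f)-\Lambda_{S_0}(\hat f)\big\}\le C\hat K\ln L.$$
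Dividing by $\hat K\ln n$ gives $|\hat S|-|S_0|\le o_P(1)$. Hence $\hat S=S_0$.

On this event, the other roles maximize BIC over a fixed finite family of Gaussian linear models for $y^{S_0^c}$ given $y^{S_0}$. Their explicit estimators converge, so an incorrect model loses an amount of order $n$ in log-likelihood. The log-likelihood ratio of a correct model lies between zero and that of the full regression, which is $O_P(1)$. The penalty therefore selects a smallest correct model. ∎

*Proof of Theorem 3.* Put $k_n=(\delta/2)\ln n/\ln\ln n$ and fix a small $\eta>0$. Theorem 4 and (6) give $\hat K\ge(1-\eta)k_n$.

Let $K^*=\lceil(1+\eta)k_n\rceil$. By Proposition 2, $\mathcal M_{K^*}$ contains a density with $nH^2\to0$, and hence with $\Lambda=o_P(1)$. Comparing criteria and using (5) with $S=\emptyset$,
$$(\hat K-K^*)(|S_0|+1)\ln n\le C\hat K\ln L+C\ln n.$$
Thus $\hat K\le(1+o(1))K^*$, which proves the first assertion.

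Under (H3), take $\vartheta<1/2$ and $D=\lfloor(1-\vartheta)k_n/\delta\rfloor$. By (6) and the first assertion, Proposition 3 applies to $\hat f$. Since $\vartheta$ and $\eta$ are arbitrary, the proportion of centres in any open set $O$ is at least $\sigma(O)-o_P(1)$. The portmanteau argument concludes. ∎

*Proof of Lemma 1.* A slab of width $w$ has probability at most $Cw$ under $h$. By the Vapnik–Chervonenkis inequality, with probability tending to one all such slabs have empirical mass at most $Cw+n^{-1/3}$. So $K_n$ slabs of width $c/K_n$ contain at most half of the sample. For every unit vector $v$ and any $K\le K_n$ points $\mu_k$,
$$\frac1n\sum_i\min_k\{v'(y_i-\mu_k)\}^2\ge cK_n^{-2}.\tag{7}$$

The mixture likelihood on $S$ is therefore at most $|2\pi\Sigma|^{-n/2}\exp(-cnK_n^{-2}\operatorname{tr}\Sigma^{-1})$. Projecting the means onto the convex hull of the data, in the metric $\Sigma^{-1}$, cannot decrease the likelihood. Hence a maximizer exists.

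At a maximizer, the means with positive weight are weighted averages of the data. The variance is the weighted within-cluster variance matrix, its diagonal, or its mean eigenvalue times $I$. Its eigenvalues lie in $[cK_n^{-2},C]$, by (7) and comparison with the sample variance.

Finally, $\max_i|y_i|=O_P(\sqrt{\ln n})$, and the other estimators in (1) converge, with positive definite limits for $\Omega$ and $\tau$. The required bounds on the joint mixture follow. ∎

## B Proof of the likelihood bounds

This appendix proves Proposition 1. It uses only the compactness of $\Gamma$, so each step also applies to the marginals of $h$. Bound (4) follows the usual bracketing argument (Wong and Shen, 1995).

For (5), we use the following form of Warren's (1968) theorem, as Goldberg and Jerrum (1995) do for concept classes: *$M$ real polynomials of degree at most $d$ in $p$ variables take at most $(8edM)^p$ sign patterns in $\{-,0,+\}^M$.*

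**Polynomial approximation.** Let $\mathcal T=\{h\ge1/(nL^Q)\}$. By the Gaussian tail bound, $\mathcal T$ lies in a ball of radius $C\sqrt{\ln n}$, and
$$\int_{\mathcal T^c}h\le \frac{C(\ln n)^{Q/2}}{nL^Q}+n^{-2}=o(1/n).$$
We may therefore assume that all observations lie in $\mathcal T$.

Write $f\in\mathcal F_K(L)$ as $\sum_kw_ke^{-z_k}$, with $z_k=\frac12(y-\mu_k)'\Sigma^{-1}(y-\mu_k)$. On $\mathcal T$ we have $0\le z_k\le2L^3$. Also $(2\pi L)^{-Q/2}\le\sum_kw_k\le L^{Q/2}$.

Truncate the exponential series after $\lceil20L^3\rceil$ terms. This gives $\tilde f$ with $|f-\tilde f|\le n^{-10}$ on $\mathcal T$. It is a polynomial of degree at most $CL^3$, both in $y$ and in the parameters $(w_k,\mu_k,\Sigma^{-1})$.

**Proof of (4).** For the supremum norm on $\mathcal T$, all the $\tilde f$ lie in a ball of radius $L^Q$ in a space of dimension at most $L^C$. Hence there are at most $\exp(L^C)$ functions $g$, vanishing off $\mathcal T$, such that each $f$ satisfies $f\le g\le f+6n^{-10}$ on $\mathcal T$ for one of them. For this pair,
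$$\int\sqrt{gh}\le1-\tfrac12H^2(f,h)+1/n.$$
Markov's inequality for $\prod_i(g/h)^{1/2}(y_i)$ and a union bound give (4).

**A local bound.** Now restrict to $nH^2(f,h)\le L^{C_2}$. Near $\mathcal T$, the gradients of $\ln f$ and $\ln h$ are bounded by $3L^2$ and $L^2$ respectively.

Suppose that $f(y)\ge4e\,h(y)$ at some $y\in\mathcal T$. Then $(\sqrt f-\sqrt h)^2\ge f(y)/(4e)$ on the ball of radius $1/(4L^2)$ about $y$, so $f(y)\le L^C/n$. It follows that $f\le L^Ch$ throughout $\mathcal T$.

Set $s_f=(f/h-1)1_{\mathcal T}$ and $\tilde s_f=(\tilde f/h-1)1_{\mathcal T}$. In the norm of $L^2(h)$, we obtain $\|s_f\|^2\le L^C/n$. Also $|s_f-\tilde s_f|\le n^{-8}$. Finally, $\int_{\mathcal T^c}f\le2\int_{\mathcal T^c}h+2H^2(f,h)$ gives $|Es_f|\le L^C/n$.

All the $\tilde s_f$ lie in one linear space $V$ of dimension $N\le L^C$. Fix $\rho=L^C$ such that
$$NL\le\rho^2,\qquad\|\tilde s_f\|\le\rho/\sqrt n,\qquad|Es_f|\le\rho/n.$$
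Let $(v_j)$ be an orthonormal basis of $V$. Both $\sum_j\{\sum_i(v_j(y_i)-Ev_j)\}^2$ and $\sum_{j,i}v_j(y_i)^2$ have expectation at most $nN$. So, with probability at least $1-2/L$, every $v\in V$ satisfies
$$\Big|\sum_i\{v(y_i)-Ev\}\Big|\le\rho\sqrt n\,\|v\|,\qquad\sum_iv(y_i)^2\le\rho^2n\|v\|^2.\tag{8}$$

**A partition.** For each $K$, the local class has a deterministic partition into at most $L^{CK}$ cells such that any two members $f,f'$ of a cell satisfy:

- (a) $\|\tilde s_f-\tilde s_{f'}\|\le\rho^{-3}n^{-1/2}$;
- (b) $|Es_f-Es_{f'}|\le1/n$;
- (c) $|f/f'-1|\le\rho^{-4}$ on $\mathcal T$.

For (a), round the coordinates $\langle\tilde s_f,v_j\rangle$ with mesh $\rho^{-4}n^{-1/2}$. The result is determined by the signs of at most $L^C$ polynomials of degree at most $CL^3$ in at most $CK$ parameters. Warren's theorem bounds the number of outcomes by $L^{CK}$.

For (b), $2\rho+2$ intervals suffice.

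For (c), round $\mu_k$, $\Sigma^{-1}$ and $\max(\ln w_k,-3L^3)$ with mesh $L^{-C}$. This has at most $L^{CK}$ outcomes. It suffices because $z_k$ is $L^C$-Lipschitz in the parameters, and terms with $\ln w_k\le1-3L^3$ make a relative contribution of at most $L^Ce^{-L^3}$.

**Variation within a cell.** Put $\Delta=s_f-s_{f'}$, $s=s_{f'}$ and $x=f/f'-1$. By (8), (a) and (b),
$$\Big|\sum_i\Delta(y_i)\Big|\le3,\qquad\sum_i\Delta(y_i)^2\le4\rho^{-4},\qquad\sum_is(y_i)^2\le4\rho^4.$$
On $\mathcal T$ we have $\Delta=x(1+s)$, so $|\ln(1+x)-\Delta|\le|xs|+x^2$. Use $|x|\le2|\Delta|$ when $|s|\le1/2$, and use (c) otherwise. This gives
$$|\ln(f/f')-\Delta|\le2|\Delta s|+4\Delta^2+6\rho^{-4}s^2.$$
Summing over the sample yields $|\Lambda(f)-\Lambda(f')|\le C$.

**Proof of (5).** Marginalization preserves the bounds on centres and eigenvalues, and does not increase $H$. Refine the partition by the corresponding partitions for all marginals. There are still at most $L^{CK}$ cells, and each $\Lambda-\Lambda_S$ varies by at most $C$ on a cell.

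For a fixed representative $f'$ of a cell, $\exp\{\Lambda(f')-\Lambda_S(f')\}$ is a conditional likelihood ratio, so it has mean one. By Markov's inequality, the probability that it exceeds $L^{(C+1)K}$ for some $K$, $S$ and representative is at most $2^Q\sum_{K\ge1}L^{-K}\to0$. ∎

## C Proof of the approximation bounds

After an affine change of coordinates, $\Sigma_0=I$ and $G$ is centred.

Under (H2), removing finitely many points from $\Gamma$ leaves finitely many disjoint open analytic arcs. Each lies in the smooth part of exactly one irreducible component $X_j$ of the Zariski closure. Let $\Gamma_j$ be the closure of the arcs in $X_j$, and let $\delta_j=\deg X_j$, so that $\sum_j\delta_j=\delta$.

The normalization of the projective closure of $X_j$ is a compact Riemann surface. Its divisor at infinity $F_j$ has degree $\delta_j$. We use three standard facts (see Hartshorne, 1977, III.5.2 and Chapter IV).

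- **(F1)** A polynomial of degree at most $d$ that is not identically zero on $X_j$ has at most $\delta_jd$ zeros on this surface, counted with multiplicity. If it is nonconstant there, its differential has at most $\delta_jd+C$ zeros.
- **(F2)** There is an effective divisor $E_j$ such that, for large $d$, each function in the Riemann–Roch space $\mathcal L(dF_j-E_j)$ is induced by a polynomial of degree at most $d$ that vanishes on the other components. This follows from Serre's vanishing theorem, taking for $E_j$ the conductor.
- **(F3)** A divisor of degree at least twice the genus has no base point.

### C.1 Proof of Proposition 2

The moment comparison is that of Wu and Yang (2020). The quadrature argument is classical; see Riener and Schweighofer (2018) and di Dio and Kummer (2021) for curves.

Let $G'$ be a probability on $\Gamma$ with the same moments as $G$ up to degree $D$, and let $f$ be the density of $G'*\mathcal N(0,I)$. Jensen's inequality gives $h\ge c\,\Phi(\cdot\mid0,I)$. Therefore
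$$H^2(f,h)\le C\iint e^{x'z}\,d(G'-G)(x)\,d(G'-G)(z)\le C\sum_{k>D}\frac{C^k}{k!}\le\frac{C^D}{D!}.$$
Carathéodory's theorem supplies such a $G'$ with at most $(D+1)^Q$ atoms.

Under (H2), write $G=\sum_jG_j$, with $G_j$ carried by $\Gamma_j$. Consider the polynomials of degree at most $D$ restricted to $\Gamma_j$. In their dual, the point evaluations generate a closed cone with nonempty interior, which contains integration against $G_j$.

Subtract from this functional the largest multiple of one fixed evaluation that keeps it in the cone. The remainder lies on the boundary. It is thus represented by atoms among the zeros of a polynomial that is nonnegative and not identically zero on $\Gamma_j$. Zeros on the open arcs are at least double. By (F1), there are at most $\delta_jD/2+C$ atoms. Summing over $j$ completes the proof. ∎

### C.2 An oscillating polynomial

A *lap* of a polynomial $g$ is a closed subarc of one of the open arcs, at whose two ends $g$ takes the values $-1$ and $1$.

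**Lemma 2.** *Under (H2), for large $d$ there is a real polynomial $g$ of degree at most $d$, with $|g|\le1$ on $\Gamma$, that has at least $\delta d-C$ laps with disjoint interiors.*

*Proof.* Fix $j$. Consider the real polynomials of degree at most $d$ that vanish on every $\Gamma_i$ with $i\ne j$. Restrict them to $\Gamma_j$ and use the supremum norm.

Let $\ell$ be differentiation along an arc of $\Gamma_j$ at a fixed point $x_0$ outside the support of $E_j$. Let $g_j$ maximize $\ell$ on the unit ball. The dual unit ball is the convex hull of the signed evaluations. Hence
$$\ell(p)=\sum_{i=1}^Nc_i\,p(x_i),\qquad\sum_i|c_i|=\ell(g_j),$$
with distinct $x_i$ and nonzero $c_i$. This forces $|g_j(x_i)|=1$.

Suppose that $N\le\delta_jd-C$ with $C$ large. The $x_i$ have only boundedly more than $N$ preimages on the normalization. So (F2) and (F3) give a polynomial of degree at most $d$ that vanishes on the other components and at every $x_i$, and has a simple zero at $x_0$. Its real or imaginary part contradicts the formula for $\ell$. Thus $N\ge\delta_jd-C$, and $g_j$ is nonconstant.

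All but $C$ of the $x_i$ lie on open arcs, where they are critical points of $g_j$. Between two consecutive ones with the same value, Rolle's theorem gives a further critical point. By (F1), this happens at most $C$ times. So $g_j$ has at least $\delta_jd-C$ laps. Take $g=\sum_jg_j$. ∎

### C.3 Proof of Proposition 3

Rank bounds for moment matrices appear in Lindsay (1989) and Ma et al. (2024). The difficulty here is that a larger fitted variance smooths the atoms and destroys the exact rank bound. We show that the excess variance is small, and then control its effect by the Gaussian Poincaré inequality. Counting by traces is in the spirit of Landau (1967), and composition with a fixed polynomial in that of Totik (2001).

Write $\|q\|$ for the sum of the absolute coefficients of a polynomial $q$. It suffices to prove the bounds with $\eta$ replaced by a quantity that tends to zero with $\eta$.

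**Step 1: comparison of moments.** Let $f$ be the density of $G'*\mathcal N(0,\Sigma)$, and put $\varepsilon=D^{-(1+\vartheta)D}$. A fixed ball has $f$-mass at least $1/2$, so $\|\Sigma\|\le C$.

The complement of a ball of radius $C\sqrt{D\ln D}$ has $h$-mass at most $\varepsilon^2$, and hence $f$-mass at most $4\varepsilon^2$. Centres outside this ball therefore have total weight at most $8\varepsilon^2$. Transfer their weight to a remaining centre. We may thus assume that all centres lie in the ball and that $H(f,h)\le5\varepsilon$.

Define
$$s=(\|\Sigma\|-1)_+,\qquad A=(1+s)I-\Sigma\succeq0,$$
$$\nu_1=G'*\mathcal N(0,sI),\qquad\nu_2=G*\mathcal N(0,A).$$
For $\deg q\le2D$, let $q^*(y)=E\,q(y+Z_1+\mathrm iZ_2)$, with independent $Z_1\sim\mathcal N(0,sI)$ and $Z_2\sim\mathcal N(0,\Sigma)$. On polynomials, averaging over $\mathrm iZ_2$ inverts convolution with $\mathcal N(0,\Sigma)$. Hence $\int q^*f=\int q\,d\nu_1$ and $\int q^*h=\int q\,d\nu_2$.

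Minkowski's inequality gives $|q^*(y)|\le\|q\|(|y|+C\sqrt D)^{2D}$. The norm of $q^*$ in $L^2(f+h)$ is thus at most $(CD\ln D)^D\|q\|$. By Cauchy–Schwarz, for large $D$,
$$\Big|\int q\,d\nu_1-\int q\,d\nu_2\Big|\le D^{-\vartheta D/2}\|q\|.\tag{9}$$
Every polynomial used below has norm at most $C^D$, so these errors are negligible.

**Step 2: $s\le D^{-3}$.** Suppose otherwise, and let $v$ be a top unit eigenvector of $\Sigma$. Then $Av=0$. The function $t(x)=v'x-\max_{z\in\Gamma}v'z$ therefore has the same law under $\nu_2$ as under $G$.

Let $P(t)$ be the Chebyshev polynomial of odd degree $D$ or $D-1$, evaluated at $1+2t/(1+\operatorname{diam}\Gamma)$. It satisfies $|P(t(x))|\le1$ on $\Gamma$ and $P\le1$ on $(-\infty,0]$. It increases on $[0,\infty)$, and
$$\tfrac12e^{cD\sqrt t}\le P(t)\le e^{CD\sqrt t}\qquad(0\le t\le1).$$
Put $\bar F(z)=\nu_1(t>z)$. Applying (9) to $P^2$ gives
$$\bar F(D^{-3/2})\le Ce^{-cD^{1/4}}.\tag{10}$$

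Let $a=D^{-7/4}$. By (H2), $G(t\ge-a)\ge ca$. Hence (9) gives
$$\int P(t+2a)\,d\nu_1\ge2,\qquad\int P(t+2a)^2\,d\nu_1\le e^{CD^{1/8}}.$$
The region $t\le-2a$ contributes at most one to the first integral. Cauchy–Schwarz then yields $\bar F(-2a)\ge e^{-CD^{1/8}}$.

A standard normal variable $\zeta$ satisfies $\Pr(\zeta>z+2)\ge c\Pr(\zeta>z)^2$ for all $z$. By Jensen's inequality over the components,
$$\bar F(2\sqrt s-2a)\ge c\,\bar F(-2a)^2\ge ce^{-CD^{1/8}}.$$
Since $2\sqrt s-2a\ge D^{-3/2}$, this contradicts (10).

**Step 3: a counting inequality.** Let $\varphi=(\varphi_j)$ be a vector of at most $CD^2$ polynomials of degree at most $D$ and norm at most $C^D$. Suppose that a matrix $B$ satisfies
$$0\preceq B\preceq I,\qquad B\preceq\kappa\int\varphi\varphi'\,d\nu_2,$$
with $\kappa\le C$. We claim that
$$K\ge\operatorname{tr}B-\kappa s\sum_j\int|\nabla\varphi_j|^2\,d\nu_2-o(1).\tag{11}$$

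The vectors $\alpha$ for which $\alpha'\varphi$ has mean zero under every component of $\nu_1$ form a subspace of codimension at most $K$. Let $(\alpha_i)$ be an orthonormal basis of it. Then
$$\operatorname{tr}B-K\le\sum_i\alpha_i'B\alpha_i\le\kappa\sum_i\int(\alpha_i'\varphi)^2\,d\nu_2.$$
The Gaussian Poincaré inequality, applied to each component, gives
$$\sum_i\int(\alpha_i'\varphi)^2\,d\nu_1\le s\sum_j\int|\nabla\varphi_j|^2\,d\nu_1.$$
Two applications of (9) prove (11).

**Step 4: choice of the polynomials.** Let $Z\sim\mathcal N(0,A)$. Let $(T_j)$ be the orthonormal polynomials for the arcsine law $\omega$ on $[-1,1]$. They satisfy $T_j^2\le2$ there, and $|T_j'|\le Cj$ on compact subsets of $(-1,1)$.

We use one tail estimate. Given $\rho,C_0>0$, any centred Gaussian vector $\xi$ with $\|\operatorname{Var}\xi\|\le c_0/D$ satisfies
$$E\big[C_0^D(1+|\xi|)^{2D}1_{|\xi|>\rho}\big]\le C\,C_0^De^{Cc_0D-c\rho^2D/c_0}\to0,\tag{12}$$
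provided that $c_0$ is small enough. This follows from Cauchy–Schwarz.

There are three cases. The constants $c_0$ and $c_1$ are chosen in the first and second case respectively.

*Case 1: $\|A\|\le c_0/D$.* Fix a polynomial of Lemma 2 with $M\ge(\delta-\eta)d$ laps, and multiply it by $1-\eta$ to obtain $g$. Trim the laps to disjoint closed arcs $J_1,\dots,J_M$, on each of which $g$ still takes both values $\pm(1-3\eta/2)$. Put $\mathcal I=[-1+2\eta,1-2\eta]$.

By the Weierstrass theorem and continuity, there are polynomials $\chi_1,\dots,\chi_M$ and $\rho\in(0,1)$ such that, for $|z|\le\rho$:

- $|\chi_a-1_{a=b}|\le1/(2M)$ on $J_b+z$;
- $g(J_b+z)\supseteq\mathcal I$;
- $|g|\le1-\eta/2$ on $\Gamma+z$.

Take $\varphi_{aj}=\chi_aT_j(g)$ for $0\le j\le(D-C)/d$.

Consider $p=\sum_a\chi_aq_a(g)$ and $y\in\mathcal I$. Choose $x_b\in J_b$ with $g(x_b+z)=y$. The matrix $(\chi_a(x_b+z))$ is within $1/2$ of the identity in operator norm, so
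$$\sum_bp(x_b+z)^2\ge\tfrac14\sum_aq_a(y)^2.$$
The change of variables formula, (H2) and $\Pr(|Z|\le\rho)\ge1/2$ give
$$\sum_a\int_{\mathcal I}q_a^2\,d\omega\le\kappa\int p^2\,d\nu_2,$$
where $\kappa$ depends only on $G$, $g$ and $\eta$.

We may therefore take for $B$ the block diagonal matrix with $M$ blocks $(\int_{\mathcal I}T_jT_k\,d\omega)_{j,k}$. For $c_0$ small, (12) gives $\int|\nabla\varphi_{aj}|^2d\nu_2\le CD^2$. By (11) and Step 2,
$$K\ge(\delta-\eta)\{1-2\omega(\mathcal I^c)\}D-C.$$

*Case 2: $\|A\|>c_0/D$, $\Gamma$ consists of parallel segments, and the transverse variance is small.* The segments lie on $\delta$ lines. If $\delta\ge2$, fix a unit vector $u$ orthogonal to them such that $u'x$ takes distinct values $u_1,\dots,u_\delta$ on the lines. The last condition means that $u'Au\le c_1/D$. It is void if $\delta=1$.

Let $v$ be a top unit eigenvector of $A$, with eigenvalue $b$. Let $G_a$ be the part of $G$ on line $a$. For $j\le(1-\eta)D$, let $q_{aj}$ be the orthonormal polynomials for the image of $G_a*\mathcal N(0,A)$ under $x\mapsto v'x$.

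The orthonormal Hermite polynomials satisfy $\mathrm h_k'=\sqrt k\,\mathrm h_{k-1}$. Expanding in them, conditionally on the signal, shows that $q_{aj}'$ has squared norm at most $D/b\le CD^2$ for this image measure.

Cauchy's estimate for their generating function also gives $|\mathrm h_k(z)|\le e^{D/2+\sqrt D|z|}$ for $k\le D$ and complex $z$. By the normalization of $q_{aj}$, some $t_0\in v'\Gamma$ satisfies $E\,q_{aj}(t_0+\sqrt b\,\zeta)^2\le C$. Expanding about $t_0$ gives
$$|q_{aj}(t)|\le CD\exp\big(D/2+\sqrt{D/b}\,|t-t_0|\big)\qquad(t\in\mathbb C).$$
Thus $\|q_{aj}\|\le C^D$. By Cauchy's estimate, the $L^4(\nu_2)$ norms of $q_{aj}(v'x)$ and $q'_{aj}(v'x)$ are also at most $C^D$.

If $\delta=1$, put $\chi_1=1$. Otherwise, let $\ell_a$ be the Lagrange polynomials at $u_1,\dots,u_\delta$, let $J=\lfloor\eta D/(2\delta)\rfloor$, and set
$$\chi_a(x)=\frac{\int_0^{\ell_a(u'x)}z^J(1-z)^J\,dz}{\int_0^1z^J(1-z)^J\,dz}.$$
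This polynomial has degree at most $\eta D$ and norm at most $C^D$. On line $a'$, both $\chi_a-1_{a=a'}$ and $\nabla\chi_a$ vanish to order at least $J$. Their $L^4$ norms under $G_{a'}*\mathcal N(0,A)$ are therefore at most $C^Dc_1^{J/2}$.

Take $\varphi_{aj}=\chi_a\,q_{aj}(v'x)$. For $c_1$ small, Hölder's inequality shows that their Gram matrix under $\nu_2$ is $I+o(1)$ and that $\int|\nabla\varphi_{aj}|^2d\nu_2\le CD^2$. Inequality (11), with $B=I$ and $\kappa=2$, gives $K\ge\delta(1-\eta)D-C$.

*Case 3: all remaining situations.* There is then a unit tangent $e$ to $\Gamma$ and a unit vector $u\perp e$ with $b=u'Au\ge c/D$. For parallel segments, this is the negation of Case 2. Otherwise, fix two points of the arcs with nonparallel tangents. Their normal spaces span $\mathbb R^Q$, so one of them contains a unit vector $u$ with $b\ge c\|A\|$.

Put $t=e-(e'Au/b)u$. Then $t'Z$ and $u'Z$ are independent, and
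$$\operatorname{Var}(t'Z)\le C,\qquad t'e=1,\qquad|t|\le1+\sqrt{\|A\|/b}\le C\sqrt D.$$
Along a subarc $J$ of fixed length, $t'x$ has derivative between $1/2$ and $2$. Indeed, either the arc is straight or $|t|\le C$.

Define
$$\bar t(x)=\frac{t'x}{C_3\sqrt D},\qquad\bar u(x)=\frac{u'x}{C_3\sqrt{Db}},\qquad\varphi_{jk}=T_j(\bar t)T_k(\bar u)\quad(j,k\le D/2).$$
For $C_3$ large, $(\bar t,\bar u)$ has bounded coefficients and maps $\Gamma$ into $[-1/4,1/4]^2$, and (12) applies to its value at $Z$. Hence $\int|\nabla\varphi_{jk}|^2d\nu_2\le CD^2$.

Fix $\lambda>0$. Condition on $t'Z=z$, where $|z|\le C$; this range has probability at least $1/2$. Let the signal range over $J$ and $u'Z$ over $[-\lambda\sqrt b,\lambda\sqrt b]$. Then $(\bar t,\bar u)$ sweeps out a set $\mathcal R_z\subseteq[-1/2,1/2]^2$ of area at least $c\lambda/D$. Its conditional law dominates $c_\lambda D$ times Lebesgue measure on that set.

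We may therefore take $\kappa=C_\lambda/D$ and
$$B=E\Big[1_{|t'Z|\le C}\int_{\mathcal R_{t'Z}}\varphi\varphi'\,d(\omega\otimes\omega)\Big],$$
where $\varphi$ is viewed as a function of $(\bar t,\bar u)$. Since $\sum_{j\le D/2}T_j^2\ge D/3$ on $[-1/2,1/2]$, we have $\operatorname{tr}B\ge c\lambda D$, with $c$ independent of $\lambda$.

By (11), $K\ge c\lambda D-C_\lambda$. Choosing $\lambda$ large gives $K>2\delta D$ for large $D$. This proves the first assertion of Proposition 3.

**Step 5: location of the centres.** Assume (H3) and $K\le2\delta D$. Only Case 1 is then possible, however small $c_0$ is chosen.

Parametrize each segment by $\cos\theta$. The polynomial of Lemma 2 becomes a trigonometric polynomial, so it satisfies the Bernstein–Szegő inequality $(dg/d\theta)^2+d^2g^2\le d^2$. Each lap therefore has mass at least $1/d$ for the measure $\delta\sigma$.

There are at least $\delta d-C$ laps. Their excess masses over $1/d$, together with the uncovered mass, thus total at most $C/d$. For large $d$, at least $(\delta\sigma(O)-\eta)d$ laps are therefore contained in $O$.

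Run Case 1 with these laps only. In Step 3, impose a zero mean only for the components centred in $O$. Then (11) holds with $K$ replaced by the number of such components, after subtracting
$$\kappa\sum_{a,j}\ \sum_{\mu_k\notin O}p_k\int\varphi_{aj}^2\,d\mathcal N(\mu_k,sI).\tag{13}$$

Let $O'\subset O$ be a compact neighbourhood of the laps, and let $\epsilon>0$. There is a polynomial $\psi\ge0$ with $\psi\ge1$ off $O'$ and $\psi<\epsilon$ on the laps. To construct it, square a Weierstrass approximant on a large ball of radius $r_0$, and add a high even power of $|x|/r_0$.

Choose the $\chi_a$ to approximate continuous functions with values in $[0,1]$ supported where $\psi<\epsilon$. Then $\psi\chi_a^2\le2\epsilon$ near $\Gamma$. Choose $\rho$ and $c_0$ accordingly, and enlarge $C$ in the range of $j$ so that $\deg(\psi\varphi_{aj}^2)\le2D$. These choices do not change $\kappa$.

By (9) and (12), $\int\psi\varphi_{aj}^2\,d\nu_1\le4\epsilon+o(1)$. By Step 2, a component centred outside $O$ gives $O'$ mass at most $Ce^{-cD^3}$, while $\varphi_{aj}^2\le C^D$ on $O'$. Thus (13) is at most $C\epsilon D+o(D)$, with $C$ independent of $\epsilon$. Taking $\epsilon$ small completes the proof. ∎
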